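# Optimal Divergence Bounds for Matching Normalizing Flows and Probability Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

A Continuous Normalizing Flow (CNF) can be trained without simulation by minimizing the *probability path divergence* (PPD), the $\ell$-th moment of the residual of a logarithmic continuity equation. Ben-Hamu et al. (2022) showed that if the $\ell$-th root of the PPD is at most $\varepsilon$, then a particular $f$-divergence between target and model is at most $\varepsilon$. We determine the best possible bound for every $f$-divergence, every $\ell\in[1,\infty]$ and every $\varepsilon>0$. For $1<\ell<\infty$ it is given by a variational formula built on one scalar differential equation. The bound is optimal on every connected manifold and for each individual target path that a CNF can generate. For the $\alpha$-divergences of the original theorem, it improves the order $\varepsilon$ to $\varepsilon^{\min(\ell,2)}$. We find the best constants, and we compute the exact worst case for all sufficiently small $\varepsilon$. For $\ell=\infty$ the exact worst case of the reverse KL divergence is $\varepsilon+e^{-\varepsilon}-1$.

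## 1. Introduction

Generative models are usually trained with one quantity and judged by another. The training loss must be cheap to estimate, whereas the quality of a model is expressed by a statistical divergence from its target. An inequality between the two tells us how much a given value of the loss is worth.

Continuous Normalizing Flows (Chen et al., 2018) move a prior density along a learned vector field, and they extend naturally to manifolds (Mathieu & Nickel, 2020). Ben-Hamu et al. (2022) proposed to fit a CNF to a prescribed path of densities by minimizing the PPD, which requires no integration of the flow. Their main theorem bounds total variation ($\ell=1$), an $\alpha$-divergence ($1<\ell<\infty$) or reverse KL ($\ell=\infty$) by the $\ell$-th root $\varepsilon$ of the PPD. It leaves open whether this rate is correct and what the loss implies for other divergences.

We answer both questions by computing the largest $f$-divergence compatible with a given PPD. Our results are as follows. (i) We give a formula for this worst case, for all convex $f$, all $\ell$ and all $\varepsilon$. (ii) We show that it does not depend on the manifold or on the target path, provided some CNF generates that path. (iii) We evaluate it explicitly in the main cases. (iv) We extend the upper bound to minibatch losses and to diffusion samplers. For the divergences of the original theorem we obtain:

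| Order | Divergence | Earlier bound | Our bound, all $\varepsilon$ | Exact worst case |
|---|---|---|---|---|
| $1<\ell\le2$ | $\alpha=1/\ell$ | $\varepsilon$ | $(\varepsilon/\ell)^\ell$ | (12), small $\varepsilon$ |
| $2<\ell<\infty$ | $\alpha=1/\ell$ | $\varepsilon$ | $\frac{\ell-1}{2\ell}\varepsilon^2$ | (10), small $\varepsilon$ |
| $\ell=\infty$ | reverse KL | $\varepsilon$ | $\varepsilon+e^{-\varepsilon}-1$ | equal to the bound |

The exponents and constants in the fourth column are optimal. Section 4 identifies the ingredients and special cases that come from earlier work.

## 2. Preliminaries

Throughout, $\mathcal M$ is a connected Riemannian manifold of positive dimension, without boundary. A *probability path* is a smooth function $p:[0,1]\times\mathcal M\to(0,\infty)$ such that each $p_t$ integrates to one. A *CNF* is a smooth family of diffeomorphisms $\phi_t$ with $\phi_0=\mathrm{id}$. We write $v$ for its velocity field and $q_t=\phi_{t*}p_0$ for the model path.

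**Definition 1.** A path $p$ is *generated* if $p_t=\psi_{t*}p_0$ for some CNF $\psi$.

On a compact manifold every path is generated (Moser, 1965). The residual and the PPD of real order $\ell\ge1$ are

$$
R=\partial_t\log p_t+\langle\nabla\log p_t,v\rangle+\operatorname{div}v,
\qquad
\mathrm d_\ell(p\|q)=\int_0^1\mathbb E_{p_t}|R|^\ell\,dt .
$$

Put $e_\ell=\mathrm d_\ell^{1/\ell}$ and $e_\infty=\lim_{\ell\to\infty}e_\ell=\sup|R|$.

Let $f:(0,\infty)\to\mathbb R$ be convex with $f(1)=0$, and let $D_f(p_t\|q_t)=\int f(p_t/q_t)\,q_t$. We use

$$
f^*(y)=\sup_{s>0}\{ys-f(s)\},\qquad B_f=f(0)+f'(\infty)\in[0,\infty],
$$

where $f(0)=\lim_{s\downarrow0}f(s)$ and $f'(\infty)=\lim_{s\to\infty}f(s)/s$. Adding a multiple of $s-1$ to $f$ changes neither $D_f$ nor $B_f$. Theorem 2 of Ben-Hamu et al. (2022) states that, for $T\in[0,1]$,

$$
D_{f_\ell}(p_T\|q_T)\le e_\ell,\qquad
f_\ell(s)=\begin{cases}|s-1|&\ell=1,\\ \ell(1-s^{1/\ell})&1<\ell<\infty,\\ -\log s&\ell=\infty.\end{cases}
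\tag{1}
$$

For $1<\ell<\infty$ we write $k=\ell/(\ell-1)$, so that $(k-1)(\ell-1)=1$. Signed powers are denoted $[z]^r=|z|^r\operatorname{sign}z$.

## 3. The worst-case error of path matching

### 3.1 Weight processes

We first remove the geometry from the problem.

**Definition 2.** A *weight* is an absolutely continuous function $w:[0,1]\to(0,\infty)$ with $w_0=1$. Its *rate* is $\rho=\dot w/w$, and its *action* is $A(w)=\int_0^1w|\rho|^\ell dt$. A *weight process* is a jointly measurable random weight with $\mathbb Ew_t=1$ for all $t$. Its *cost* is $(\mathbb EA(w))^{1/\ell}$, or $\operatorname{ess\,sup}|\rho|$ when $\ell=\infty$. The process is *finite* if it takes finitely many values.

The cost is the $L^\ell$ norm of $\rho$ under the probability measure $w\,d\mathbb P\,dt$. It is therefore nondecreasing in $\ell$ and at least $\mathbb E\int|\dot w|\,dt$. When the cost is finite, Fubini's theorem gives $\mathbb E\dot w_t=0$ for almost every $t$.

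The function $(a,b)\mapsto a^{1-\ell}|b|^\ell$ on $a>0$ and the set $\{|b|\le\varepsilon a\}$ are convex. Hence averaging weights does not increase cost. In particular, conditioning a weight process on a finite partition gives a finite process of no larger cost.

The following is a restatement of Lemma 1 of Ben-Hamu et al. (2022).

**Lemma 1.** *For $x\sim p_0$, the ratio $w_t=p_t(\phi_t(x))/q_t(\phi_t(x))$ is a weight process of cost $e_\ell$, and $\mathbb Ef(w_t)=D_f(p_t\|q_t)$.*

*Proof.* Since $\frac d{dt}\log q_t(\phi_t(x))=-\operatorname{div}v(t,\phi_t(x))$, the rate is $R(t,\phi_t(x))$. Since $\phi_t(x)\sim q_t$, we have the stated identity for $f$, and also $\mathbb E[w_th(\phi_t(x))]=\int hp_t$ for every $h\ge0$. Take $h=1$ and $h=|R|^\ell$. The case $\ell=\infty$ follows by passing to the limit. ∎

We also need a converse in which the target is fixed in advance. It is proved in Appendix A.

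**Lemma 2.** *Let $p$ be a generated path, $w$ a finite weight process of cost at most $\varepsilon$, and $\eta>0$. There is a CNF with $e_\ell\le\varepsilon$ and $D_f(p_1\|q_1)\ge\mathbb Ef(w_1)-\eta$.*

### 3.2 The optimal bound

Let $1<\ell<\infty$. For $c>0$ and $\lambda\in L^k[0,1]$, solve backwards in time the scalar equation

$$
\dot Y_t=-\frac ck\,|Y_t-\lambda_t|^k,\qquad Y_1=y .
\tag{2}
$$

By Carathéodory's theorem there is a unique maximal solution. It is monotone, so it either exists on $[0,1]$ or blows up to $+\infty$. Set $\Gamma_{c,\lambda}(y)=Y_0$ in the first case and $\Gamma_{c,\lambda}(y)=+\infty$ in the second. With $X$ a random variable of Laplace density $\frac12e^{-|x|}$, define

$$
\Omega_{f,\ell}(\varepsilon)=
\begin{cases}
B_f\min\{\varepsilon/2,\,1\}&\ell=1,\\[6pt]
\displaystyle\inf_{c>0,\ \lambda\in L^k}\Big\{\frac{\varepsilon^\ell}{\ell c^{\ell-1}}+\sup_{y:\,f^*(y)<\infty}\big(\Gamma_{c,\lambda}(y)-f^*(y)\big)\Big\}&1<\ell<\infty,\\[10pt]
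\mathbb Ef\big(e^{|X|-|X-\varepsilon|}\big)&\ell=\infty.
\end{cases}
\tag{3}
$$

**Theorem 1.** *Let $f$ be convex with $f(1)=0$, let $\ell\in[1,\infty]$, and let $\varepsilon>0$.*

*(a) $\Omega_{f,\ell}(\varepsilon)$ is the supremum of $\mathbb Ef(w_1)$ over weight processes of cost at most $\varepsilon$. Finite processes give the same supremum.*

*(b) For every path $p$, every CNF with $e_\ell\le\varepsilon$, and every $T\in(0,1]$,*

$$
D_f(p_T\|q_T)\le\Omega_{f,\ell}\big(T^{1-1/\ell}\varepsilon\big).
$$

*(c) For every generated path $p$, the supremum of $D_f(p_1\|q_1)$ over CNFs with $e_\ell\le\varepsilon$ equals $\Omega_{f,\ell}(\varepsilon)$.*

Part (b) follows from (a) and Lemma 1, because $t\mapsto w_{Tt}$ has cost at most $T^{1-1/\ell}\varepsilon$. Part (c) follows from (a), (b) and Lemma 2. To prove (a) we use the following description of $\Gamma$. From now on, $\mu=c^{1-\ell}/\ell$.

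**Lemma 3.** *With the supremum taken over deterministic weights of finite action,*

$$
\Gamma_{c,\lambda}(y)=\sup_w\Big\{yw_1-\int_0^1\lambda\dot w\,dt-\mu A(w)\Big\}.
$$

*If the value is finite, it is attained by the weight with rate $c[Y-\lambda]^{k-1}$.*

*Proof.* Young's inequality gives $z\rho\le\frac ck|z|^k+\mu|\rho|^\ell$, with equality when $\rho=c[z]^{k-1}$. Thus, wherever $Y$ is defined,

$$
\frac d{dt}(Yw)=\lambda\dot w+w\Big((Y-\lambda)\rho-\frac ck|Y-\lambda|^k\Big)\le\lambda\dot w+\mu w|\rho|^\ell .
\tag{4}
$$

If $Y$ exists on $[0,1]$, integrating (4) shows that the supremum is at most $Y_0$. Conversely, suppose that $Y$ exists on $[\tau,1]$. Take $\rho=0$ before $\tau$ and $\rho=c[Y-\lambda]^{k-1}\in L^\ell$ after $\tau$. Then (4) is an equality on $[\tau,1]$, and this weight has value $Y_\tau$. Let $\tau$ decrease to $0$ or to the blow-up time. ∎

We now prove Theorem 1(a) case by case.

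**The case $\ell=1$.** If $B_f<\infty$, convexity gives $f(s)\le f(0)(1-s)_++f'(\infty)(s-1)_+$. Moreover,

$$
\mathbb E(1-w_1)_+=\mathbb E(w_1-1)_+\le\min\{\varepsilon/2,1\}.
$$

This proves the upper bound. For the lower bound fix $0<a<\min\{\varepsilon/2,1\}$ and a small $\delta>0$. Take three weights that move linearly from $1$ to $\delta/a$, $a/\delta$ and $1$, with probabilities $a$, $\delta$ and $1-a-\delta$. They form a weight process of cost $2(a-\delta)$. Its value $af(\delta/a)+\delta f(a/\delta)$ tends to $aB_f$ as $\delta\to0$.

**The case $1<\ell<\infty$.** Since $f(s)=\sup_y\{ys-f^*(y)\}$ for $s>0$, Lemma 3 identifies the inner supremum in (3) with

$$
S(c,\lambda)=\sup_w\Big\{f(w_1)-\int_0^1\lambda\dot w\,dt-\mu A(w)\Big\}.
\tag{5}
$$

Let $w$ be a process of cost at most $\varepsilon$. Hölder's inequality under $w\,d\mathbb P\,dt$ gives $\mathbb E\int|\lambda\dot w|\,dt\le\varepsilon\|\lambda\|_k$, so $\mathbb E\int\lambda\dot w\,dt=0$. Applying (5) to each realization and averaging gives $\mathbb Ef(w_1)\le\mu\varepsilon^\ell+S(c,\lambda)$. This is the upper bound.

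Let $\Omega_0\ge0$ be the supremum over finite processes. It remains to show that $\Omega_{f,\ell}(\varepsilon)\le\Omega_0$, and we may assume $\Omega_0<\infty$. Let $\mathcal C\subset\mathbb R\times L^\ell[0,1]\times\mathbb R$ consist of the triples $(e,b,z)$ for which some finite family of weights $w^i$, with probabilities $\pi_i>0$, satisfies

$$
\sum_i\pi_iA(w^i)\le e,\qquad\sum_i\pi_i\dot w^i=b,\qquad\sum_i\pi_if(w^i_1)\ge z .
$$

Mixing families shows that $\mathcal C$ is convex. A family is a weight process exactly when $b=0$, so $(\varepsilon^\ell,0,\Omega_0)$ is not an interior point of $\mathcal C$. The point $(\varepsilon^\ell,0,-1)$ is interior. Indeed, as $\|b\|_\ell\to0$, the single weight $w_t=1+\int_0^tb$ has $A(w)\to0$ and $f(w_1)\to0$.

By the Hahn–Banach theorem there are $\theta,\nu\in\mathbb R$ and $\lambda\in L^k$ such that

$$
\theta z-\nu e-\int_0^1\lambda b\,dt\le\theta\Omega_0-\nu\varepsilon^\ell\quad\text{on }\mathcal C,
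\tag{6}
$$

with strict inequality in the interior. The interior point above forces $\theta>0$, and we normalize $\theta=1$. Letting $e\to\infty$ shows that $\nu\ge0$.

Given $\delta>0$, choose $c$ so that $\mu=\nu+\delta$. Applied to single weights, (6) gives $S(c,\lambda)\le\Omega_0-\nu\varepsilon^\ell$. Therefore $\Omega_{f,\ell}(\varepsilon)\le\Omega_0+\delta\varepsilon^\ell$. Let $\delta\to0$.

**The case $\ell=\infty$.** The process $w^*_t=e^{|X|-|X-\varepsilon t|}$ is a weight process of cost $\varepsilon$. Conditioning it on finer and finer finite partitions of the range of $w_1^*$ gives finite processes whose values tend to $\mathbb Ef(w_1^*)$.

Now let $w$ have cost at most $\varepsilon$. For an event $E$ with $0<\mathbb P(E)<1$, put $a_t=\mathbb E[w_t1_E]$. The bound $|\dot w|\le\varepsilon w$, applied on $E$ and on its complement, gives

$$
|\dot a_t|\le\varepsilon\min\{a_t,1-a_t\}.
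$$

The distribution function $F$ of $X$ satisfies $F'=\min\{F,1-F\}$, so $a_1\le F(F^{-1}(a_0)+\varepsilon)$. For $w^*$, the event $\{X>-F^{-1}(a_0)\}$ has probability $a_0$ and attains this bound. Hence, for every $s$,

$$
\mathbb E(w_1-s)_+=\sup_E\mathbb E[(w_1-s)1_E]\le\mathbb E(w_1^*-s)_+ .
$$

Both $w_1$ and $w_1^*$ have mean one and lie in $[e^{-\varepsilon},e^\varepsilon]$. On this interval $f$ is a uniform limit of affine functions plus nonnegative combinations of functions $(\cdot-s)_+$. Thus $\mathbb Ef(w_1)\le\mathbb Ef(w_1^*)$. ∎

### 3.3 Explicit bounds and extremal paths

Let $1<\ell<\infty$. The simplest error a flow can make is to misallocate mass between two regions. An absolutely continuous path $a_t\in(0,1)$ defines the *two-point process*

$$
w_t^+=\frac{a_t}{a_0}\ \text{ with probability }a_0,\qquad w_t^-=\frac{1-a_t}{1-a_0}\ \text{ with probability }1-a_0 .
\tag{7}
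$$

Its cost is the $L^\ell[0,1]$ norm of $\frac d{dt}\Lambda(a_t)$, where

$$
I(a)=\big(a^{1-\ell}+(1-a)^{1-\ell}\big)^{-1/\ell},\qquad\Lambda(a)=\int_0^a\frac{dx}{I(x)} .
\tag{8}
$$

Note that $\Lambda(1)<\infty$, and that $\Lambda(a)\sim\ell a^{1/\ell}$ as $a\to0$. The least cost with given endpoints is $|\Lambda(a_1)-\Lambda(a_0)|$. Whenever this is at most $\varepsilon$,

$$
\Omega_{f,\ell}(\varepsilon)\ge\beta_f(a_0,a_1):=a_0f\Big(\frac{a_1}{a_0}\Big)+(1-a_0)f\Big(\frac{1-a_1}{1-a_0}\Big).
\tag{9}
$$

Call $f$ *regular* if $B_f<\infty$, $f$ is $C^2$ near $1$, and $f''(1)>0$. The Hellinger and Jensen–Shannon divergences have regular generators, as do all $\alpha$-divergences with $0<\alpha<1$.

**Theorem 2.** *Let $1<\ell<\infty$.*

*(a) $\Omega_{f,\ell}(\varepsilon)$ is finite if and only if $B_f<\infty$.*

*(b) For total variation, $f(s)=|s-1|$, and every $\varepsilon>0$,*

$$
\Omega_{f,\ell}(\varepsilon)=4\Lambda^{-1}\Big(\frac{\Lambda(1)+\min\{\varepsilon,\Lambda(1)\}}2\Big)-2 .
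$$

*(c) If $f$ is regular and $\ell\le2$, then*

$$
\Omega_{f,\ell}(\varepsilon)\le C_{f,\ell}\Big(\frac\varepsilon\ell\Big)^\ell,\qquad C_{f,\ell}=\sup_{s\ne1}\frac{f(s)-f'(1)(s-1)}{|s^{1/\ell}-1|^\ell}<\infty,
$$

*and the ratio of the two sides of the bound tends to one as $\varepsilon\to0$.*

*(d) If $f$ is regular and $\ell>2$, then for all sufficiently small $\varepsilon$,*

$$
\Omega_{f,\ell}(\varepsilon)=\max_{1/4\le a\le3/4}\beta_f\big(a,\Lambda^{-1}(\Lambda(a)+\varepsilon)\big).
\tag{10}
$$

*This value is asymptotic to $f''(1)\varepsilon^2/2$ as $\varepsilon\to0$.*

*Proof.* Subtracting a supporting line at $1$, we may assume $f\ge0$.

(a) We have $\Omega_{f,\ell}\le\Omega_{f,1}\le B_f$. Conversely, fix $a\in(0,1)$ with $\Lambda(a)\le\varepsilon$. Apply (9) to $(a,\delta)$ and to $(\delta,a)$, and let $\delta\to0$. This gives $\Omega_{f,\ell}(\varepsilon)\ge a\max\{f(0),f'(\infty)\}$.

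(b) Conditioning on $\{w_1>1\}$ and its complement preserves $\mathbb E|w_1-1|$. So it suffices to maximize $2(a_1-a_0)$ subject to $\Lambda(a_1)-\Lambda(a_0)\le\varepsilon$. The function $1/I$ is symmetric about $1/2$ and increases away from $1/2$. The best interval is therefore centered at $1/2$, which gives the formula.

(c) Since $\frac d{dt}w^{1/\ell}=w^{1/\ell}\rho/\ell$, every weight satisfies

$$
|w_1^{1/\ell}-1|^\ell\le\ell^{-\ell}A(w).
\tag{11}
$$

Taking expectations proves the bound. The constant is finite near $s=1$ because $\ell\le2$, and near $0$ and $\infty$ because $B_f<\infty$. For sharpness, fix $s\ne1$ and $\eta\in(0,1)$, and put

$$
a_0=(1-\eta)(\varepsilon/\ell)^\ell\,|s^{1/\ell}-1|^{-\ell},\qquad a_1=sa_0 .
$$

As $\Lambda(a)\sim\ell a^{1/\ell}$, this pair is admissible in (9) for small $\varepsilon$. It satisfies $\beta_f(a_0,a_1)\ge a_0f(s)$. Let $\varepsilon\to0$, and then optimize over $\eta$ and $s$.

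(d) In Appendix B we construct a pair $(c,\lambda)$ whose value in (3) equals the lower bound (9). ∎

We can now return to the divergences in (1).

**Theorem 3.** *Write $\Omega_\ell=\Omega_{f_\ell,\ell}$.*

*(a) If $1<\ell\le2$, then $\Omega_\ell(\varepsilon)\le(\varepsilon/\ell)^\ell$ for all $\varepsilon$. For all sufficiently small $\varepsilon$,*

$$
\Omega_\ell(\varepsilon)=\ell\Big(1-\big(1-\Lambda^{-1}(\varepsilon)\big)^{1/\ell}\Big).
\tag{12}
$$

*(b) If $2<\ell<\infty$, then $\Omega_\ell(\varepsilon)\le\frac{\ell-1}{2\ell}\varepsilon^2$ for all $\varepsilon$. For all sufficiently small $\varepsilon$, its exact value is (10).*

*(c) $\Omega_\infty(\varepsilon)=\varepsilon+e^{-\varepsilon}-1$ for all $\varepsilon$.*

*In (a) and (b), the ratio of $\Omega_\ell(\varepsilon)$ to the stated upper bound tends to one as $\varepsilon\to0$.*

*Proof.* (a) For $u>0$,

$$
u^\ell-1-\ell(u-1)\le|u-1|^\ell ,
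\tag{13}
$$

and the inequality is strict if $\ell<2$ and $u\ne1$. Indeed, by subadditivity of $x^{\ell-1}$, the right side minus the left side is nonincreasing on $(0,1)$ and nondecreasing on $(1,\infty)$, strictly so when $\ell<2$. The ratio of the two sides tends to one as $u\to\infty$. Taking $s=u^\ell$ shows that $C_{f_\ell,\ell}=1$, and Theorem 2(c) applies.

The lower bound in (12) follows from (9) with $a_1=\Lambda^{-1}(\varepsilon)$ and $a_0\to0$. For $\ell=2$ we have $\Lambda(a)=2\arcsin\sqrt a$, so (12) reads $2-2\cos(\varepsilon/2)$. This is an upper bound for $\varepsilon\le\pi$, since $\sqrt{w_t}$ is a curve of length at most $\varepsilon/2$ on the unit sphere of $L^2(\mathbb P)$. The upper bound for $\ell<2$ is proved in Appendix B.

(b) Put $u=w_1^{1/\ell}$, $u_\theta=1+\theta(u-1)$ and $N(\theta)=\|u_\theta\|_\ell^2$, with norms taken in $L^\ell(\mathbb P)$. Concavity of $x^{2/\ell}$ and Hölder's inequality give

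$$
N''(\theta)\le2(\ell-1)\|u_\theta\|_\ell^{2-\ell}\,\mathbb E\big[u_\theta^{\ell-2}(u-1)^2\big]\le2(\ell-1)\|u-1\|_\ell^2 .
$$

This is the usual smoothness estimate for $L^\ell$ (see Ball et al., 1994). We have $N(0)=N(1)=1$ and $N'(0)=2\mathbb E(u-1)$. Taylor's formula and (11) then yield

$$
\mathbb Ef_\ell(w_1)=\ell(1-\mathbb Eu)\le\frac{\ell(\ell-1)}2\|u-1\|_\ell^2\le\frac{\ell-1}{2\ell}\varepsilon^2 .
$$

The remaining claims follow from Theorem 2(d), since $f_\ell''(1)=(\ell-1)/\ell$.

(c) By (3), the value is $\mathbb E|X-\varepsilon|-\mathbb E|X|=\varepsilon+e^{-\varepsilon}-1$. ∎

The worst small error thus changes character at $\ell=2$. For $\ell<2$, the model almost entirely misses a region of target mass about $(\varepsilon/\ell)^\ell$. For $2<\ell<\infty$, it slightly misweights two regions of mass about $1/2$ each.

## 4. Previous works

### 4.1 Relations to error bounds for flows

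The closest result is (1). It already has the best linear constant for $\ell=1$, and our upper bound in that case follows by combining it with Vajda's (1972) comparison of $f$-divergences with total variation. For $\ell>1$, the proof of (1) moves an absolute value outside an expectation, which loses the cancellation due to $\mathbb Ew_t=1$. The multiplier $\lambda$ in (3) accounts for this constraint at every time.

Huang et al. (2025) bound total variation for flow matching by a loss that coincides with $\mathrm d_1$, and by a conditional version of that loss. Guan et al. (2026) obtain total variation rates for discretized Riemannian flow matching under regularity assumptions. Albergo & Vanden-Eijnden (2024) bound reverse KL by the square root of a squared residual loss. In their bound the residual is averaged under the model path. Theorem 2(a) shows that no finite bound of this kind holds when it is averaged under the target path.

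### 4.2 Relations to information geometry and privacy

The cost of a weight process is an energy for the $L^\ell$-Fisher–Rao metric. The root transform behind (11) is known; see Gessner & Smerzi (2018) and Bauer et al. (2023). The latter authors identify the geometry with that of an $L^\ell$ sphere and compute its geodesics numerically. The case $\ell=2$ of (12) is the classical spherical geometry of the Fisher metric (Rao, 1945).

Our power-law upper bounds follow from (11) and standard $L^\ell$ inequalities. However, (11) measures a chord of the sphere rather than a path on it. The exact values (3), (10) and (12) require the constraint at intermediate times. To our knowledge, the formula (3) for $1<\ell<\infty$, its evaluations (10) and (12) for $\ell\ne2$, and the optimality for each fixed target are new.

Duality between actions and Hamilton–Jacobi inequalities is standard in unbalanced transport (Chizat et al., 2018; Liero et al., 2018), and Lemma 3 uses that idea. Two-point reductions are known for pairs of static $f$-divergences (Harremoës & Vajda, 2011), and for local privacy with a small budget (Kairouz et al., 2014). Our argument for $\ell=\infty$ is a continuous-time form of the observation of Dong et al. (2022) that group privacy for pure differential privacy tends to the Laplace trade-off curve.

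## 5. Applications

Theorem 1(a) applies whenever a loss is the cost of a weight process.

### 5.1 Minibatch target paths

In practice, the target path $p^{\mathcal B}$ is built from a random batch $\mathcal B$, and all these paths share the prior $p_0$. Fix a CNF and a finite $\ell$. Drawing both $\mathcal B$ and $x\sim p_0$ in Lemma 1 gives a weight process. Theorem 1(a) and Jensen's inequality then show that

$$
\mathbb E_{\mathcal B}\,\mathrm d_\ell(p^{\mathcal B}\|q)\le\varepsilon^\ell
\quad\Longrightarrow\quad
D_f\big(\mathbb E_{\mathcal B}\,p_1^{\mathcal B}\,\big\|\,q_1\big)\le\Omega_{f,\ell}(\varepsilon).
$$

For total variation, $\ell=1$ and batches of size one, this recovers the conditional bound of Huang et al. (2025).

### 5.2 Diffusion samplers

Let $\mathcal M$ be compact. Let $Z_t$ be the diffusion with $Z_0\sim p_0$ and generator $L_t=\langle v,\nabla\rangle+\sigma_t\Delta$, where $v$ and $\sigma_t>0$ are smooth. Denote its density by $q_t$, and define $e_\ell$ using the residual $R=(\partial_tp_t-L_t^*p_t)/p_t$.

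Put $w_t=\exp\int_0^tR(\tau,Z_\tau)\,d\tau$. The Feynman–Kac formula, which Albergo & Vanden-Eijnden (2024) use for reweighting, states that $\mathbb E[w_th(Z_t)]=\int hp_t$ for bounded $h$. So $w$ is a weight process of cost $e_\ell$, and $\mathbb E[w_1\mid Z_1]=(p_1/q_1)(Z_1)$. By Jensen's inequality, $e_\ell\le\varepsilon$ again implies $D_f(p_1\|q_1)\le\Omega_{f,\ell}(\varepsilon)$.

## 6. Limitations and Future Work

Formula (3) is exact for every $\varepsilon$, but in general it contains an optimization over a function of one variable. We prove the closed forms (10) and (12) only below a threshold depending on $f$ and $\ell$, which we have not made explicit for $\ell\ne2$. Optimality is over all smooth flows, so a restricted architecture may admit better bounds. Finally, we do not address the error of estimating the loss from samples or of integrating the flow numerically.

## 7. Conclusions

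We have determined what a given value of the PPD guarantees for every $f$-divergence. The answer depends only on $f$, $\ell$ and that value. For every $\ell>1$ it improves the order of the original bound, and no choice of manifold or generated target path permits a further improvement.

## A. Proof of Lemma 2

Let the process take the values $w^i$ with probabilities $\pi_i>0$.

**Smoothing in time.** Extend each $w^i$ by constants outside $[0,1]$. Replace it by $\int w^i_{t-r}\zeta(r)\,dr$, where $\zeta$ is a smooth probability density supported in a short interval $[0,\delta]$. This preserves the initial value and the mean. It does not increase the cost, since it averages delayed copies of $w^i$. The terminal values converge as $\delta\to0$. We may therefore assume that each $w^i$ is smooth.

**Placing the weights on $\mathcal M$.** Fix a small $\delta>0$. The measure $p_0$ is nonatomic and inner regular, so there are disjoint compact sets $K_i$ of mass greater than $(1-\delta)\pi_i$. Choose smooth functions $0\le g_i\le1$ with disjoint compact supports and $g_i=1$ on $K_i$. Then

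$$
(1-\delta)\pi_i<\int g_ip_0\le\pi_i+\delta .
$$

Set $h_i=c_ig_i$, with $c_i$ chosen so that $\int h_ip_0=(1-\delta)\pi_i$. Then $c_i\le1$, and $c_i\to1$ as $\delta\to0$. With $h=\sum_ih_i$, define

$$
W_t(x)=1-h(x)+\sum_ih_i(x)w_t^i .
$$

For $x\sim p_0$ this is a weight process, and by convexity its cost is at most $\varepsilon$. On $K_i$ we have $W_1=1+c_i(w_1^i-1)$, and $W_1$ takes values in a fixed compact subset of $(0,\infty)$. Hence $\mathbb Ef(W_1)\to\sum_i\pi_if(w_1^i)$ as $\delta\to0$.

**Constructing the CNF.** We use Moser's method. On a connected manifold, a smooth compactly supported function of integral zero is the divergence of a smooth compactly supported vector field (Bott & Tu, 1982, §§5 and 7). So we may write $p_0(h_i-\pi_ih)=\operatorname{div}\xi_i$. Since $\sum_i\pi_i\dot w^i=0$, the path $\tilde p_t=W_tp_0$ satisfies

$$
\partial_t\tilde p_t=\operatorname{div}\sum_i\dot w_t^i\,\xi_i .
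$$

The flow $\chi_t$ of the compactly supported field $-\sum_i\dot w_t^i\xi_i/\tilde p_t$ therefore pushes $p_0$ to $\tilde p_t$.

Let $\psi$ generate $p$, and put $\phi_t=\psi_t\circ\chi_t^{-1}$. Then $\phi_{t*}\tilde p_t=p_t$ and $\phi_{t*}p_0=q_t$, so $p_t(\phi_t(x))/q_t(\phi_t(x))=W_t(x)$. Lemma 1 completes the proof. ∎

## B. Additional details for the proofs of Theorems 2 and 3

### B.1 Multipliers for a two-point process

Let $0\le a_0<a_1<1$ satisfy $\Lambda(a_1)-\Lambda(a_0)=\varepsilon$. Define $a_t$ by $\Lambda(a_t)=\Lambda(a_0)+\varepsilon t$, so that $\dot a=\varepsilon I(a)$. Put $\rho^+=\dot a/a$ and $\rho^-=-\dot a/(1-a)$. If $a_0=0$, quantities with superscript $+$ are considered only for $t>0$. Direct computation from (8) gives

$$
a|\rho^+|^\ell+(1-a)|\rho^-|^\ell=\varepsilon^\ell,\qquad
|\rho^+|^{\ell-1}+|\rho^-|^{\ell-1}=\frac{\varepsilon^{\ell-1}}{I(a)},\qquad
\frac d{dt}\frac{\varepsilon^{\ell-1}}{I(a)}=-\frac{|\rho^+|^\ell-|\rho^-|^\ell}k .
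\tag{14}
$$

Given $y^-<y^+$, define $c$ and $Y^\pm$ by

$$
(\varepsilon/c)^{\ell-1}=I(a_1)(y^+-y^-),\qquad
Y_t^\pm=y^\pm+\frac{c^{1-\ell}}k\int_t^1|\rho^\pm|^\ell\,d\tau .
\tag{15}
$$

The third identity in (14) yields

$$
Y_t^+-Y_t^-=\frac{(\varepsilon/c)^{\ell-1}}{I(a_t)} .
\tag{16}
$$

By the second identity, we can therefore define

$$
\lambda=Y^-+|\rho^-/c|^{\ell-1}=Y^+-|\rho^+/c|^{\ell-1}.
\tag{17}
$$

The first expression shows that $\lambda$ is continuous on $[0,1]$. By construction, both $Y^\pm$ solve (2), and $\rho^\pm=c[Y^\pm-\lambda]^{k-1}$. So (4) is an equality for the pairs $(Y^+,a)$ and $(Y^-,1-a)$. Adding these equalities and integrating gives

$$
a_1y^++(1-a_1)y^-=a_0Y_0^++(1-a_0)Y_0^-+\mu\varepsilon^\ell .
\tag{18}
$$

If $a_0=0$, the term $a_0Y_0^+$ stands for $\lim_{t\to0}a_tY_t^+$, which is zero by (16).

Write $\Gamma=\Gamma_{c,\lambda}$, and let $G=\Gamma-f^*$ on the set where $f^*$ is finite. Differentiating (2) with respect to its terminal value gives

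$$
\partial_yY_t=\exp\int_t^1c[Y-\lambda]^{k-1}d\tau,\qquad
\Gamma''=\Gamma'\int_0^1c(k-1)|Y_t-\lambda_t|^{k-2}\,\partial_yY_t\,dt .
\tag{19}
$$

The second formula holds if $k>2$ or if $Y-\lambda$ does not vanish. The first gives $\Gamma'(y^-)=w_1^-$ and, when $a_0>0$, $\Gamma'(y^+)=w_1^+$.

### B.2 Proof of Theorem 2(d)

Here $1<k<2$. Normalize $f'(1)=0$ and $f''(1)=1$. Then $f^*$ is $C^2$ near $0$, with $f^*(y)=y+y^2/2+o(y^2)$. All limits below are as $\varepsilon\to0$.

**The best two-point process.** Put $a_1=\Lambda^{-1}(\Lambda(a_0)+\varepsilon)$. Uniformly for $a_0\in[1/4,3/4]$,

$$
\varepsilon^{-2}\beta_f(a_0,a_1)\to\frac{I(a_0)^2}{2a_0(1-a_0)} .
$$

The limit is half the second moment of a variable equal to $I(a_0)/a_0$ with probability $a_0$ and to $I(a_0)/(1-a_0)$ otherwise. This variable has $\ell$-th moment one. By Jensen's inequality the limit is at most $1/2$, with equality only at $a_0=1/2$.

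Let $a_0$ be a maximizer in (10). It follows that $a_0\to1/2$ and $\beta_f(a_0,a_1)\sim\varepsilon^2/2$. Apply Section B.1 with $y^\pm=f'(w_1^\pm)$. Then $(f^*)'(y^\pm)=w_1^\pm$, so $G'(y^\pm)=0$.

For small $\varepsilon$ the maximizer is interior. We have

$$
\partial_{a_1}\beta_f=y^+-y^-,\qquad\partial_{a_0}\beta_f=f^*(y^-)-f^*(y^+),\qquad\frac{da_1}{da_0}=\frac{I(a_1)}{I(a_0)} .
$$

By (15) and (16), stationarity reads $f^*(y^+)-f^*(y^-)=Y_0^+-Y_0^-$, that is, $G(y^+)=G(y^-)$. Substituting $f(w_1^\pm)=y^\pm w_1^\pm-f^*(y^\pm)$ into (18) gives

$$
\beta_f(a_0,a_1)=\mu\varepsilon^\ell+G(y^\pm).
$$

In view of (3) and (9), it remains to show that $y^\pm$ maximize $G$ globally.

**Estimates on the flow.** Since $I(1/2)=1/2$, we have $\rho^\pm/\varepsilon\to\pm1$ uniformly, and $y^\pm/\varepsilon\to\pm1$. Equations (15) and (17) then give

$$
c\sim\varepsilon^{2-k},\qquad Y^\pm=y^\pm+O(\varepsilon^2),\qquad\|\lambda\|_\infty=o(\varepsilon).
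$$

Let $K=B_f+1$ and $|y|\le K$. As long as $|Y_t-y|\le|y|+\varepsilon$, the speed in (2) is $O(c(|y|+\varepsilon)^k)$. This is $o(|y|+\varepsilon)$, because $c\to0$. Hence $Y$ exists on $[0,1]$, and uniformly in $t$ and $|y|\le K$,

$$
Y_t-\lambda_t=y+o(|y|+\varepsilon),\qquad
\Gamma(y)=y+\frac ck\Big(|y|^k+o\big((|y|+\varepsilon)^k\big)\Big).
\tag{20}
$$

**Values of $y$ of order $\varepsilon$.** By (20), locally uniformly in $x$,

$$
\varepsilon^{-2}G(\varepsilon x)\to\frac{|x|^k}k-\frac{x^2}2 .
$$

The limit has exactly two maximizers, $\pm1$, with value $1/k-1/2>0$. By (19) and (20), $G''(\varepsilon x)\to(k-1)|x|^{k-2}-1$ uniformly near $x=\pm1$, and this limit is negative there. Thus $x\mapsto G(\varepsilon x)$ is strictly concave on fixed neighborhoods of $\pm1$, which contain its critical points $y^\pm/\varepsilon$. For any fixed $x_0>1$ and small $\varepsilon$, the points $y^\pm$ therefore maximize $G$ on $|y|\le x_0\varepsilon$, and $G(y^\pm)>0$.

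**The remaining values of $y$.** By convexity and the expansion of $f^*$ at $0$, there is $\kappa>0$ such that $f^*(y)\ge y+\kappa y^2$ on $[-K,K]$. For $\varepsilon\le|y|\le K$, (20) gives

$$
G(y)\le C\varepsilon^{2-k}|y|^k-\kappa y^2
$$

with $C$ independent of $\varepsilon$. This is nonpositive for $|y|\ge x_0\varepsilon$ once $x_0$ is a large enough constant.

For $y>K$ we have $f^*(y)=\infty$. For $y<-K$, monotonicity of $\Gamma$ and the bound $f^*\ge-f(0)$ give

$$
G(y)\le\Gamma(-K)+f(0)\le-1+o(1).
$$

So $y^\pm$ are global maximizers. ∎

### B.3 Proof of (12) for $1<\ell<2$

Here $k>2$. Replace $f_\ell$ by $f(s)=f_\ell(s)+s-1$. Its conjugate is

$$
f^*(y)=(\ell-1)\big((1-y)^{1-k}-1\big)\quad\text{for }y<1,
$$

and $f^*(y)=\infty$ for $y\ge1$. Apply Section B.1 with

$$
a_0=0,\qquad a_1=\Lambda^{-1}(\varepsilon),\qquad y^+=1,\qquad y^-=f'(1-a_1).
$$

Then $G'(y^-)=0$, and (18) gives

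$$
\mu\varepsilon^\ell+G(y^-)=f(1-a_1)+a_1=\ell\big(1-(1-a_1)^{1/\ell}\big).
$$

By (3), it suffices to show that $y^-$ maximizes $G$ on $(-\infty,1)$ for small $\varepsilon$.

**Compact sets.** As $\varepsilon\to0$, we have $a_1\sim(\varepsilon/\ell)^\ell$, $I(a_1)\sim(\varepsilon/\ell)^{\ell-1}$ and $y^-\to0$. Hence $c\to\ell$ and $\|\lambda\|_\infty\to0$. The function $|z|^k$ is $C^2$, so $\Gamma$ converges in $C^2$ on compact subsets of $(-\infty,1)$ to

$$
\Gamma_0(y):=\Gamma_{\ell,0}(y)=y\big(1-[y]^{k-1}\big)^{1-\ell}.
$$

Put $G_0=\Gamma_0-f^*$. Then $G_0(0)=0$ and $G_0''(0)=-k<0$.

For $y\ne0$, the weight attaining $\Gamma_0(y)$ in Lemma 3 has a rate of constant nonzero sign, so $w_1\ne1$. By (11) and the strict form of (13),

$$
\Gamma_0(y)=yw_1-\ell^{-\ell}A(w)\le yw_1-|w_1^{1/\ell}-1|^\ell<yw_1-f(w_1)\le f^*(y).
$$

Thus $G_0<0$ away from $0$. For small $\varepsilon$, the function $G$ is strictly concave on a fixed neighborhood of $0$ containing its critical point $y^-$, and $G(y^-)\to0$. It follows that, on any fixed compact interval in $(-\infty,1)$, we have $G\le G(y^-)$ for small $\varepsilon$.

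**The left tail.** We have $\Gamma_0(y)\to-1$ as $y\to-\infty$, while $f^*\ge-(\ell-1)>-1$. Fix $K$ with $\Gamma_0(-K)+\ell-1<0$. For $y\le-K$,

$$
G(y)\le\Gamma(-K)+\ell-1,
$$

and the right side converges to a negative constant.

**The right tail.** Let $1/2\le y<1$, and take $\varepsilon$ so small that $\|\lambda\|_\infty\le1/4$. Put $m=\min_t\lambda_t$. Solutions of (2) do not cross, so the solution ending at $y$ exists on $(0,1]$ and satisfies $\lambda_t<y\le Y_t<Y_t^+$.

Set $U=(Y-m)^{1-k}$ and $U^+=(Y^+-m)^{1-k}$. Then

$$
\dot U=\frac c\ell\Big(1-\frac{\lambda-m}{Y-m}\Big)^k\le\frac c\ell\Big(1-\frac{\lambda-m}{Y^+-m}\Big)^k=\dot U^+ .
$$

Therefore $U_t\ge U_t-U_t^+\ge U_1-U_1^+\ge\kappa(1-y)$, with $\kappa=(k-1)(5/4)^{-k}$. This gives

$$
\Gamma(y)\le\tfrac14+\big(\kappa(1-y)\big)^{1-\ell}.
$$

As $y\uparrow1$, the function $f^*$ grows like $(1-y)^{1-k}$, which is faster because $k>\ell$. So $G\le-1$ on an interval $[1-\delta,1)$ that does not depend on $\varepsilon$.

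Applying the compact case to $[-K,1-\delta]$ now shows that $y^-$ is a global maximizer for all sufficiently small $\varepsilon$. ∎
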